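# The natural extension of a choice assessment in polynomial time: sharp bounds on generators and a faster algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decadt, Erreygers and De Bock compute the natural extension of a choice assessment by running through a generator whose size can be exponential in that of the assessment. We show that, for $d\ge3$ states and option sets with at most $k+1$ options, $O(n^{(d-1)k-1})$ generator sets suffice, where $n$ counts the distinct differences between retained and rejected options. This order is optimal. We then give a deterministic algorithm that needs no generator. On $\ell$ observed choices from sets of bounded size, it takes $O(\ell^{\max\{(d-2)k/2,\,d-1\}+\varepsilon})$ operations. Finally, we classify the problem for unbounded $k$ into polynomial and NP-complete cases.

## 1. Introduction

A decision-maker whose uncertainty is not captured by one probability model can often discard some of her options without singling out a best one [2]. Coherent choice functions describe such behaviour [3, 4]. They also allow us to reason from it: a record of earlier choices, called an assessment, forces certain rejections in new decision problems. The natural extension makes these rejections and no others.

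Building on [5], Decadt, Erreygers and De Bock [1] reduce the natural extension to linear feasibility problems. Their main theorem requires a test for every set in a so-called generator. There are exponentially many such sets, and the related algorithm for E-admissibility [6] has the same drawback. They develop simplifications that help in experiments, and ask how simple a generator can be made and how the cost depends on the number of states and the sizes of the option sets. We know of no earlier bound that is polynomial in the assessment.

We here obtain such bounds for any fixed number of states and any fixed size of the set from which we choose. First, their theorem remains true for a polynomially small part of the generator, and we determine the optimal exponent. Second, we evaluate the natural extension without a generator, with a smaller exponent. In the setting of the experiments in [1], with four states and at most eight options in each of $\ell$ observations, the unsimplified generator can have $256^\ell$ elements. Our algorithm checks consistency in $O(\ell^3)$ operations, and chooses from a set of $a\geq4$ options in $O(\ell^{a-1+\varepsilon})$ operations.

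Several of the tools are borrowed. The duality between desirable options and probabilities is classical [7], and [6] describes the E-admissible extension by means of a single mass function. Our recursion adapts the methods of Overmars and Yap [8] and Chan [9] for unions of boxes, with hyperplane cuttings in place of axis-parallel cuts. The encoding of cliques by boxes is Chan's [10]. Our classification for two retained options follows the pattern that Chepoi et al. [11] found for signed 2-satisfiability.

Section 2 recalls the setting, and Section 3 expresses the natural extension in terms of mass functions. Section 4 determines how small a generator can be. Section 5 presents the algorithm, Section 6 examines the limits on further improvement, and Section 7 concludes.

## 2. Choice functions, assessments and generators

Let $\mathcal X$ be a set of $d$ states. An *option* is an element of $\mathscr V=\mathbb R^{\mathcal X}$, and an *option set* is a non-empty finite set of options. We write $\mathscr V_{>0}$ for the non-negative, non-zero options. A *preference order* is a strict partial order $\prec$ on $\mathscr V$ that is invariant under translation and positive scaling, and satisfies $0\prec v$ for all $v\in\mathscr V_{>0}$. A set $\mathcal O$ of preference orders chooses, from an option set $A$, the options in
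$$C_{\mathcal O}(A)=\{u\in A:(\exists{\prec}\in\mathcal O)(\forall a\in A)\ u\not\prec a\}.$$

An *assessment* $\mathcal A$ is a finite set of pairs $(V,W)$ of disjoint finite sets of options, with $V\ne\emptyset$. Such a pair states that the options in $W$ are rejected from $V\cup W$. Let
$$\mathcal H_{\mathcal A}=\{V-w:(V,W)\in\mathcal A,\ w\in W\}.$$
By [1, Proposition 3.6], the set of preference orders that agree with $\mathcal A$ is
$$\mathbb O(\mathcal A)=\{{\prec}:(\forall H\in\mathcal H_{\mathcal A})(\exists h\in H)\ 0\prec h\}.$$
We put $C_{\mathcal A}=C_{\mathbb O(\mathcal A)}$. If $\mathbb O(\mathcal A)\neq\emptyset$, then $\mathcal A$ is *consistent* and $C_{\mathcal A}$ is its *natural extension*.

A *generator* $\mathcal G$ is a collection of sets of options. Let $\mathbf O(\mathcal G)$ consist of the preference orders that prefer all options of some $G\in\mathcal G$ to zero, and let $C^{\mathcal G}=C_{\mathbf O(\mathcal G)}$. The generator $\mathcal G_{\mathcal A}$ consists of the sets obtained by selecting one option from each $H\in\mathcal H_{\mathcal A}$. Hence $\mathbf O(\mathcal G_{\mathcal A})=\mathbb O(\mathcal A)$ and $C^{\mathcal G_{\mathcal A}}=C_{\mathcal A}$.

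Finally, $\mathcal N(G)$ is the set of non-empty positive linear combinations of elements of $G\cup\mathscr V_{>0}$. If $0\notin\mathcal N(G)$, then $\mathcal N(G)=\{v:0\prec v\}$ for some preference order $\prec$ [1, Section 3.4]. The result that we improve is the following.

**Theorem 2.1** ([1, Theorem 3.14]). *For any generator $\mathcal G$, option set $A$ and $u\in A$, we have $u\in C^{\mathcal G}(A)$ if and only if $(A-u)\cap\mathcal N(G)=\emptyset$ for some $G\in\mathcal G$.*

We measure an assessment by
$$n=\Big|\bigcup_{H\in\mathcal H_{\mathcal A}}H\Big|,\qquad N=\sum_{H\in\mathcal H_{\mathcal A}}|H|,\qquad M=\sum_{H\in\mathcal H_{\mathcal A}}|H|^2,$$
and assume that $n\ge1$. Then $n\le N\le M$, and all three are $O(\ell)$ for $\ell$ pairs of bounded size. By contrast, $\mathcal G_{\mathcal A}$ can have $\prod_H|H|$ elements.

Explicit running times count arithmetic operations and comparisons, and implied constants may depend on $d$, $k$ and $\varepsilon$. Statements about polynomial time and NP refer to rational input written in binary.

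We use some standard facts about arrangements [12]. For fixed $D$, any $m$ affine functions divide $\mathbb R^D$ into $O(m^D)$ *faces*, on each of which all their signs are constant. Each of the corresponding hyperplanes contains $O(m^{D-1})$ faces. The faces, their incidences and a sample point in each can be found in $O(m^D+m\log m)$ operations.

## 3. The natural extension in terms of mass functions

Let $\Delta$ be the set of strictly positive probability mass functions on $\mathcal X$, and let $\mathrm E_p(h)=\sum_{\omega\in\mathcal X}p(\omega)h(\omega)$. Every affine function on the $(d-1)$-dimensional space $\operatorname{aff}\Delta$ equals $p\mapsto\mathrm E_p(h)$ for exactly one option $h$, and we identify the two. For a finite set of options $G$, let
$$P(G)=\{p\in\Delta:(\forall g\in G)\ \mathrm E_p(g)>0\}.$$
This set is convex and open in $\operatorname{aff}\Delta$.

**Lemma 3.1.** *For finite $G$, we have $0\notin\mathcal N(G)$ if and only if $P(G)\ne\emptyset$. In that case, the following are equivalent for every option $b\neq0$:*

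1. *$b\notin\mathcal N(G)$;*
2. *$\mathrm E_p(b)<0$ for some $p\in P(G)$;*
3. *$\mathrm E_p(b)\le0$ for some $p\in P(G)$.*

*Proof.* If $p\in P(G)$, then $\mathrm E_p$ is positive on $\mathcal N(G)$. This proves the "if" part, and that 3 implies 1.

The set $\mathcal N(G)$ consists of the non-empty positive combinations of elements of $G$ and indicators of states. If it excludes zero, Gordan's theorem gives a linear functional that is positive on these finitely many options. Normalising it yields some $p_0\in P(G)$.

If moreover $b\notin\mathcal N(G)\cup\{0\}$, Farkas' lemma gives a functional that is non-negative on the same options and negative on $b$. Adding a small positive multiple of $\mathrm E_{p_0}$ and normalising proves 2. Clearly 2 implies 3. ∎

In particular, $\mathcal A$ is consistent if and only if some $p\in\Delta$ gives positive expectation to an option in every $H\in\mathcal H_{\mathcal A}$.

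For the natural extension, one mass function is not enough. Suppose that $u\in A$ and $2\le|A|\le k+1$, and list the non-zero elements of $A-u$ as $b_1,\dots,b_k$, allowing repetitions. Let
$$\Pi_j=\{p\in\Delta:\mathrm E_p(b_j)=0\},$$
which is empty or has dimension $d-2$.

**Definition 3.2.** A tuple $(p_1,\dots,p_k)\in\Delta^k$ is a *witness* if $\mathrm E_{p_i}(b_i)\le0$ for all $i$, and
$$\bigvee_{h\in H}\ \bigwedge_{i=1}^k\ \mathrm E_{p_i}(h)>0\qquad\text{for all }H\in\mathcal H_{\mathcal A}.\tag{1}$$

**Proposition 3.3.** *We have $u\in C_{\mathcal A}(A)$ if and only if there is a witness. In that case there is a witness of one of the following forms:*

- *(a) $p_1=\dots=p_k=p$, with $\mathrm E_p(b_i)<0$ for all $i$;*
- *(b) every $p_i$ belongs to $\Pi_1\cup\dots\cup\Pi_k$.*

*Proof.* Given a witness, select from each $H$ an option as in (1). The resulting $G\in\mathcal G_{\mathcal A}$ has $p_1,\dots,p_k\in P(G)$. So $u\in C_{\mathcal A}(A)$ by Lemma 3.1 and Theorem 2.1.

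Conversely, suppose that $(A-u)\cap\mathcal N(G)=\emptyset$ for some $G\in\mathcal G_{\mathcal A}$. Since $0\in A-u$, the set $P(G)$ is non-empty, and any $k$ of its points satisfy (1). By Lemma 3.1 and convexity, for each $i$, either $P(G)$ meets $\Pi_i$ or $b_i$ has negative expectation throughout $P(G)$.

If $P(G)$ meets no $\Pi_i$, any of its points gives (a). Otherwise, fix a point $q$ of $P(G)$ that lies in some $\Pi_j$. Take $p_i\in P(G)\cap\Pi_i$ when this set is non-empty, and $p_i=q$ when it is empty. This gives (b). ∎

**Running Example 3.4.** There are three states, and an advisor has rejected $0$ from $\{0,h_1,h_2\}$, where $h_1=(-1,2,2)$ and $h_2=(2,-1,2)$. Note that $\mathrm E_p(h_j)>0$ exactly when $p(j)<\frac23$.

The option $0$ is chosen from $\{0,(-1,3,3),(3,3,-1)\}$, because $p_1=(\frac34,\frac18,\frac18)$ and $p_2=(\frac18,\frac18,\frac34)$ form a witness. No witness has $p_1=p_2$. On the other hand, $0$ is rejected from $\{0,(-1,3,3),(3,-1,3)\}$. A witness would need $p_1(1)\geq\frac34$ and $p_2(2)\ge\frac34$, which rules out both $h_1$ and $h_2$ in (1). ◊

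## 4. Small generators

The simplifications in [1] preserve the whole set $\mathbb O(\mathcal A)$. This is more than we need in order to choose from option sets of limited size.

**Definition 4.1.** A generator $\mathcal G$ is a *$k$-generator* for $\mathcal A$ if $\mathbf O(\mathcal G)\subseteq\mathbb O(\mathcal A)$, and $C^{\mathcal G}(A)=C_{\mathcal A}(A)$ whenever $|A|\le k+1$.

**Theorem 4.2.** *Fix $d\ge3$ and $k\ge1$, and let $K=(d-1)k$.*

- *(i) Every assessment has a $k$-generator $\mathcal G\subseteq\mathcal G_{\mathcal A}$ with $O(n^{K-1})$ elements, which can be constructed in polynomial time.*
- *(ii) There are assessments with arbitrarily large $n$ for which every $k$-generator has $\Omega(n^{K-1})$ elements.*
- *(iii) For every integer $\nu\ge1$, there is an assessment of at most $K(\nu+2)/2$ pairs, all with $|V|\le2$ and $|W|=1$, for which every $k$-generator has at least $(\nu+1)^{\lfloor K/2\rfloor}$ elements.*

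A generator with $\mathbf O(\mathcal G)=\mathbb O(\mathcal A)$ is a $k$-generator for every $k$. Taking $d=3$ and $\nu=1$ in (iii), we see that it may need $2^k$ elements for an assessment of $3k$ pairs. So no simplification that preserves $\mathbb O(\mathcal A)$ can avoid exponential growth, even with three states.

### 4.1. Constructing a small generator

*Proof of Theorem 4.2(i).* Consider the arrangement in $\operatorname{aff}\Delta$ of the $n$ options in $\bigcup\mathcal H_{\mathcal A}$ and the $d$ indicators of states. It has $O(n^{d-1})$ vertices. Each of them lies on one of the $O(n^{d-2})$ lines that are intersections of $d-2$ of its hyperplanes.

If $G\in\mathcal G_{\mathcal A}$ and $P(G)\neq\emptyset$, then the closure $\overline{P(G)}$ is the polytope of mass functions $q$ with $\mathrm E_q(g)\ge0$ for all $g\in G$. Its vertices are vertices of the arrangement. Call a $k$-tuple of vertices of the arrangement *compatible* if one such polytope contains all its entries. For every compatible tuple, fix a corresponding $G$.

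Now take any vertices $q_1,\dots,q_{k-1}$ and any of the lines $L$. Consider the vertices $q\in L$ for which $(q_1,\dots,q_{k-1},q)$ is compatible. If there are any, put in $\mathcal G$ the sets fixed for the first and the last of them along $L$. Then
$$|\mathcal G|=O\big(n^{(d-1)(k-1)+d-2}\big)=O(n^{K-1}).$$
Since $\mathcal G\subseteq\mathcal G_{\mathcal A}$, we have $\mathbf O(\mathcal G)\subseteq\mathbb O(\mathcal A)$, and therefore $C^{\mathcal G}(A)\subseteq C_{\mathcal A}(A)$.

For the other inclusion, let $u\in C_{\mathcal A}(A)$, and take $G\in\mathcal G_{\mathcal A}$ as in Theorem 2.1. Then $P(G)\ne\emptyset$, so $\mathcal G$ is non-empty, which settles the case $A=\{u\}$. If $2\le|A|\le k+1$, Lemma 3.1 gives vertices $q_i$ of $\overline{P(G)}$ with $\mathrm E_{q_i}(b_i)<0$. Choose one of the lines $L$ through $q_k$. One of the two extreme vertices $q$ selected for $q_1,\dots,q_{k-1}$ and $L$ satisfies
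$$\mathrm E_q(b_k)\le\mathrm E_{q_k}(b_k)<0.$$
Let $G'\in\mathcal G$ be the corresponding set. Every $b_i$ has negative expectation somewhere on $\overline{P(G')}$, and hence somewhere on $P(G')$. Lemma 3.1 and Theorem 2.1 now give $u\in C^{\mathcal G}(A)$.

Finally, $(q_1,\dots,q_k)$ is compatible exactly when there is some $p\in\Delta$ such that every $H$ contains an $h$ with $\mathrm E_p(h)>0$ and $\mathrm E_{q_i}(h)\ge0$ for all $i$. It suffices to try one $p$ in each face of the arrangement. This decides compatibility, and finds a corresponding $G$, in polynomial time. ∎

### 4.2. Why it cannot be smaller

For the lower bounds, we need $k$ parts of $\Delta$ that can be constrained independently.

**Lemma 4.3.** *Let $d\ge3$, $k\ge1$ and $R>0$. There are affine bijections $\phi_1,\dots,\phi_k:\operatorname{aff}\Delta\to\mathbb R^{d-1}$ such that the sets $F_i=\phi_i^{-1}([-R,R]^{d-1})$ lie in $\Delta$, and all coordinates of $\phi_i$ exceed $R$ on $F_j$ whenever $j\ne i$. For $R=1$, rational such maps can be found in time polynomial in $d$ and $k$.*

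*Proof.* Let $e_1$ be the first unit vector of $\mathbb R^{d-2}$, and let $\mathbf 1$ be its all-ones vector. Choose affine coordinates $(w,z)\in\mathbb R^{d-2}\times\mathbb R$ in which $\Delta$ includes the unit balls around the points $q_i=(ie_1,i^2)$, for $i=1,\dots,k$. Put
$$\beta_i=z-2iw_1+i^2,\qquad \psi_i=(w-ie_1+2\beta_i\mathbf 1,\ \beta_i).$$
Then $\psi_i$ is an affine bijection with $\psi_i(q_i)=0$. Since $\beta_i(q_j)=(i-j)^2$, all coordinates of $\psi_i(q_j)$ are at least $1$ for $j\ne i$.

For small enough $\delta\in(0,\frac12]$, each set $\psi_j^{-1}([-\delta,\delta]^{d-1})$ therefore lies in $\Delta$, and on it all coordinates of $\psi_i$ exceed $\frac12$ for $i\neq j$. Take $\phi_i=(R/\delta)\psi_i$. The coefficients of the $\psi_i$ and of their inverses are polynomially bounded, so $1/\delta$ can be taken to be an integer bounded by a polynomial in $d$ and $k$. ∎

Fix $\nu\ge1$ and apply this lemma with $R=2^{\nu+1}$. List the coordinates of $\phi_1,\dots,\phi_k$ as $y_1,\dots,y_K$, and let $I_i$ be the set of indices of the coordinates of $\phi_i$. For $a\in\{0,\dots,\nu\}$ and $t\in\{0,\dots,\nu\}^K$, define
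$$h_{c,a}=y_c-2^a,\qquad G_t=\{h_{c,t_c}:1\le c\le K\}.$$

**Lemma 4.4.** *Let $T\subseteq\{0,\dots,\nu\}^K$ consist of tuples with the same sum. Suppose that an assessment $\mathcal A$ has the following properties:*

1. *for every $t\in T$, every $H\in\mathcal H_{\mathcal A}$ contains some $h_{c,a}$ with $a\le t_c$;*
2. *every order in $\mathbb O(\mathcal A)$ prefers all options of some $G_t$, with $t\in T$, to zero.*

*Then every $k$-generator for $\mathcal A$ has at least $|T|$ elements.*

*Proof.* For $t\in T$, let $A_t=\{0,b_{t,1},\dots,b_{t,k}\}$, where
$$b_{t,i}=\sum_{c\in I_i}2^{-t_c}y_c-(d-1)-\tfrac14.$$
Let $p_i\in F_i$ be the point where $y_c=2^{t_c}\big(1+\frac1{4(d-1)}\big)$ for all $c\in I_i$. Then $\mathrm E_{p_i}(b_{t,i})=0$. Moreover, every $h_{c,a}$ with $a\le t_c$ is positive at $p_i$: by construction if $c\in I_i$, and by Lemma 4.3 otherwise. By property 1, these points form a witness, so $0\in C_{\mathcal A}(A_t)$.

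We next show that
$$A_t\cap\mathcal N(G_{t'})\ne\emptyset\qquad\text{for distinct }t,t'\in T.\tag{2}$$
Put $e=t'-t$. Its entries sum to zero, so there is an $i$ for which $e$ is not identically zero on $I_i$ and $\sum_{c\in I_i}e_c\ge0$. Every integer $m$ satisfies $2^m\ge1+m$, with a margin of at least $\frac12$ if $m<0$. Either some $e_c$ with $c\in I_i$ is negative, or $\sum_{c\in I_i}e_c\geq1$. In both cases, $\sum_{c\in I_i}2^{e_c}\ge d-\frac12$. Hence the constant in brackets in
$$b_{t,i}=\sum_{c\in I_i}2^{-t_c}h_{c,t'_c}+\Big(\sum_{c\in I_i}2^{e_c}-d+\tfrac34\Big)$$
is positive, which proves (2).

Now let $\mathcal G$ be a $k$-generator. For each $t\in T$, Theorem 2.1 gives some $G\in\mathcal G$ with $A_t\cap\mathcal N(G)=\emptyset$. Since $0\notin\mathcal N(G)$, this cone is the set of options preferred to zero by an order in $\mathbf O(\mathcal G)\subseteq\mathbb O(\mathcal A)$. By property 2, it includes $\mathcal N(G_{t'})$ for some $t'\in T$, and (2) forces $t'=t$. By (2) again, $\mathcal N(G)$ then meets $A_{t''}$ for every other $t''\in T$. Different elements of $T$ therefore require different elements of $\mathcal G$. ∎

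*Proof of Theorem 4.2(ii) and (iii).* For (ii), let $T$ be a largest set of tuples with the same sum, so that $|T|\ge(\nu+1)^K/(K\nu+1)$. Let $\mathcal A$ consist of all pairs $(V,\{0\})$ in which $V$ is a set of options $h_{c,a}$ that meets $G_t$ for every $t\in T$. Property 1 of Lemma 4.4 is immediate. If an order violated property 2, then the options $h_{c,a}$ that it does not prefer to zero would form one of the sets $V$, so it would not belong to $\mathbb O(\mathcal A)$. Since $\nu+1\le n\le K(\nu+1)$, the lemma gives (ii).

For (iii), divide the indices into $\lfloor K/2\rfloor$ couples $(c,c')$, with at most one index left over. Let $T$ consist of the tuples with $t_c+t_{c'}=\nu$ for each couple, and with value $0$ at any remaining index. Let $\mathcal A$ consist of the pairs $(V,\{0\})$ for which $V$ is

- a singleton $\{h_{c,0}\}$ with $1\le c\le K$, or
- a set $\{h_{c,a+1},h_{c',\nu-a}\}$ for a couple $(c,c')$ and $0\le a<\nu$.

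Property 1 holds because either $a+1\le t_c$ or $\nu-a\le t_{c'}$. For property 2, take an order in $\mathbb O(\mathcal A)$ and a couple $(c,c')$, and let $a$ be the largest index with $0\prec h_{c,a}$. The assessment then forces $0\prec h_{c',\nu-a}$. Lemma 4.4 thus applies, with $|T|=(\nu+1)^{\lfloor K/2\rfloor}$. ∎

## 5. An algorithm without generators

A generator has to serve many option sets at once. For a given option set, we can do better by searching for a witness directly.

**Theorem 5.1.** *Fix $d\ge3$, $k\geq1$ and $\varepsilon>0$. Consistency can be decided in $O(Nn^{d-2})$ operations. For every option set $A$ with $|A|\le k+1$, the set $C_{\mathcal A}(A)$ can be computed deterministically in*
$$O\big(M^{\max\{(d-2)k/2,\ d-1\}+\varepsilon}\big)$$
*operations.*

For $k\ge3$ and small $\varepsilon$, this exponent is less than $\lfloor(d-1)k/2\rfloor$. On large assessments from Theorem 4.2(iii), the algorithm therefore uses fewer operations than any $k$-generator has elements.

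Exhaustive search for a witness of form (b) would involve about $n^{(d-2)k}$ tuples. We halve this exponent by solving the following more general problem.

### 5.1. Systems of clauses

Fix $D\geq1$. A *system* consists of finite sets $X_1,\dots,X_k\subseteq\mathbb R^D$ and a list of clauses. A *test on block $i$* is a condition $f(x_i)>0$ with $f$ affine, and a *clause* is a disjunction of conjunctions of tests. A *solution* is a tuple in $X_1\times\dots\times X_k$ that satisfies every clause.

A *link of type $\{i,j\}$* is a pair of occurrences of tests in the same clause, one on block $i$ and one on a different block $j$. We use two operations, neither of which creates links.

To *restrict* block $i$ to a non-empty set $Y\subseteq X_i$, replace $X_i$ by $Y$. Then substitute the truth value of each test on block $i$ that is constant on $Y$, and eliminate these constants from the clauses.

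To *reduce* a system, first treat the clauses without links. Each involves at most one block, so we delete the points that violate it and then delete the clause. (An identically false clause empties $X_1$.) Next, among points of $X_i$ that give the same outcomes on all remaining tests, keep only one.

Reduction preserves the existence of a solution. For a clause list of total length $m$, it takes $O((m+1)(1+\sum_i|X_i|))$ operations, by refining a partition of each $X_i$ one test at a time. If a clause has a link, then each of its test occurrences belongs to a link. A reduced system with $\lambda\ge1$ links therefore has at most $2\lambda$ test occurrences, and hence $O(\lambda^D)$ points.

**Running Example 5.2.** For the first option set in Running Example 3.4, condition (1) is a single clause with four links. On $\Pi_1$ we have $p_1(1)=\frac34$, so the test for $h_1$ always fails and the test for $h_2$ always succeeds. Restricting block 1 to points of $\Pi_1$ leaves the clause $\mathrm E_{p_2}(h_2)>0$, which has no links. ◊

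### 5.2. Splitting a block

We use the cutting theorem; see [14], and [15] for lists with repetitions. Here a *simplex* is a full-dimensional, possibly unbounded, intersection of at most $D+1$ closed halfspaces.

**Lemma 5.3** ([14, 15]). *There is a constant $c_D$ with the following property. For every finite list of hyperplanes in $\mathbb R^D$ and every $t\ge1$, we can cover $\mathbb R^D$ by at most $c_Dt^D$ simplices, such that the interior of each meets at most a fraction $1/t$ of the list. For fixed $t$, these simplices can be found deterministically in time linear in the length of the list.*

**Lemma 5.4.** *There is a constant $c$, depending only on $D$ and $k$, with the following property. Consider an integer $s\ge2$, a system with $\lambda$ links, and a block $i$. Then $X_i$ can be partitioned into at most $cs^D$ parts such that, for every $j\ne i$, restriction to any part leaves at most a fraction $1/s$ of the links of type $\{i,j\}$. Given the links, and for fixed $s$, this takes $O(1+\lambda+|X_i|)$ operations.*

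*Proof.* For each $j\ne i$, form a list $L_j$ that contains, for every link of type $\{i,j\}$, the hyperplane $f=0$ of its test on block $i$. We omit tests with constant $f$, since every restriction removes them.

Concatenate $\lceil\lambda/|L_j|\rceil$ copies of each non-empty $L_j$. The result has length at most $2k\lambda$, and we apply Lemma 5.3 to it with $t=2ks$. The interior of each simplex meets at most $\lambda/s$ entries of the long list, and hence at most $|L_j|/s$ entries of each $L_j$.

Assign every point of $X_i$ to a simplex that contains it, and to the face of that simplex in whose relative interior it lies. This gives at most $2^{D+1}c_D(2ks)^D$ parts. An affine function with no zero in the interior of a simplex has constant sign on the relative interior of each face. So a link can survive the restriction only if its hyperplane meets the interior of the simplex. ∎

### 5.3. The recursion

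Splitting every block once creates $O(s^{Dk})$ systems. Each link is exposed to two of these splits, so the number of links falls by a factor $s^2$. This is what halves the exponent.

**Algorithm 1.** Decide whether a system has a solution.

```
function Solve(S)
    reduce S
    if some X_i is empty, return false
    if no clause remains, return true
    L ← {S}
    for i = 1, ..., k
        replace each system in L by its restrictions to
        the parts of block i given by Lemma 5.4
    for all S' in L
        if Solve(S'), return true
    return false
```

**Proposition 5.5.** *Algorithm 1 is correct. For a suitable constant $s$, it handles a reduced system with $\lambda\ge1$ links in $O(\lambda^{\max\{Dk/2,\,D+1\}+\varepsilon})$ operations.*

*Proof.* A system has a solution exactly when one of its restrictions to the parts of a partition does. During the first loop, the number of links of type $\{i,j\}$ is divided by at least $s$ at step $i$, and again at step $j$. It never increases. Each of the at most $c^ks^{Dk}$ resulting systems thus has at most $\lambda/s^2$ links. Reduction removes all clauses from a system without links, so the algorithm terminates with the correct answer.

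A reduced system with at most $\mu\geq1$ links has $O(\mu)$ test occurrences and $O(\mu^D)$ points. Constructing and reducing all its children therefore takes $O(\mu^{D+1})$ operations.

Choose $s$ with $c^k\le s^{\varepsilon}$, and put $\gamma=\max\{Dk/2,D+1\}+\varepsilon/2$. At depth $m$ there are at most $s^{2\gamma m}$ systems, each with at most $\lambda/s^{2m}$ links. They can have children only if $\lambda/s^{2m}\ge1$. The work at that depth is then
$$O\big(s^{2\gamma m}(\lambda/s^{2m})^{D+1}\big)=O(\lambda^\gamma).$$
Summing over the $O(1+\log\lambda)$ depths gives the bound. ∎

*Proof of Theorem 5.1.* We treat each $u\in A$ separately, and search for the two forms of witness in Proposition 3.3.

For form (a), construct the arrangement in $\operatorname{aff}\Delta$ of the options in $\bigcup\mathcal H_{\mathcal A}$, the $b_i$ and the indicators of states. All conditions on $p$ are strict, so it suffices to examine the full-dimensional faces. Visit these by depth-first search, crossing one facet at a time. For each $H$, maintain the number of its options with positive expectation, and maintain how many of these numbers are zero.

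Each hyperplane is crossed $O(n^{d-2})$ times. A crossing costs one update for each occurrence of an option that defines that hyperplane. The search therefore takes $O(Nn^{d-2})$ operations. Without the $b_i$, it decides consistency, which also settles the case $|A|=1$.

For form (b), try each of the at most $k^k$ maps $\pi:\{1,\dots,k\}\to\{1,\dots,k\}$ for which every $\Pi_{\pi(i)}$ is non-empty. Identify $\operatorname{aff}\Pi_{\pi(i)}$ with $\mathbb R^D$, where $D=d-2$, and take a sample point in each face of the arrangement that the same functions induce on it. Let $X_i$ consist of the sample points $p$ with $p\in\Delta$ and $\mathrm E_p(b_i)\le0$.

There is a witness with $p_i\in\Pi_{\pi(i)}$ for all $i$ exactly when the system with these sets and the clauses (1) has a solution. This system has $kN$ test occurrences, $O(n^{d-2})$ points and at most $k^2M$ links. Constructing and reducing it takes $O(M^{d-1})$ operations, and Proposition 5.5 completes the proof. ∎

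## 6. Limits on further improvement

All results in this section rest on one construction.

**Lemma 6.1.** *Let $d\ge3$ and $\kappa=(d-2)k$. Consider $m$ clauses, each a non-empty disjunction of at most $r$ inequalities $f(x_i)>0$, where $x_1,\dots,x_k\in\mathbb R^{d-2}$ and each $f$ is rational and affine. In polynomial time, and in $O(mr)$ operations for fixed $d$ and $k$, we can construct*

- *an assessment $\mathcal A$ on $d$ states with at most $m+2\kappa$ pairs, all with $|V|\le r$ and $|W|=1$, and*
- *an option set $A\ni0$ with $k+1$ elements,*

*such that $0\in C_{\mathcal A}(A)$ if and only if the clauses have a solution in $(-1,1)^\kappa$.*

*Proof.* Add $2\kappa$ clauses of one inequality each, which confine the variables to $(-1,1)^\kappa$. Apply Lemma 4.3 with $R=1$, and write $\phi_i=(\xi_i,b_i)$, where $b_i$ is the last coordinate. Let $A=\{0,b_1,\dots,b_k\}$.

Represent an inequality $f(x_i)>0$ by the non-zero option
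$$h=f\circ\xi_i+\Lambda b_i,$$
where $\Lambda$ exceeds the absolute value of $f\circ\xi_i$ at the $d$ vertices of $\overline\Delta$. For $j\ne i$ we have $b_i>1$ on $F_j$, so $h$ is positive there. For each clause, put $(V,\{0\})$ in $\mathcal A$, where $V$ consists of the options that represent its inequalities.

If $(x_1,\dots,x_k)$ is a solution, let $p_i=\phi_i^{-1}(x_i,0)\in F_i$. An option that represents a satisfied inequality is positive at all these points, so they form a witness. Conversely, given a witness, let $x_i=\xi_i(p_i)$. Because $\mathrm E_{p_i}(b_i)\le0$, the inequality $\mathrm E_{p_i}(h)>0$ implies $f(x_i)>0$. By (1), every clause is then satisfied. The result follows from Proposition 3.3. ∎

### 6.1. The exponent

For $k\ge4$, the exponent in Theorem 5.1 is $\kappa/2+\varepsilon$. We compare it with those of two well-studied problems.

**Proposition 6.2.** *Fix $d\geq3$ and $k$ with $\kappa=(d-2)k\ge2$, and let $\alpha\ge1$. Suppose that $C_{\mathcal A}(A)$ can be computed in $O(M^\alpha)$ operations whenever $|A|=k+1$. Then we can decide*

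1. *whether $m$ closed axis-parallel boxes cover $[-1,1]^\kappa$, in $O(m^\alpha)$ operations;*
2. *whether a graph with $\nu$ vertices has a clique of size $\kappa$, in $O(\nu^{2\alpha})$ operations.*

*Moreover, deciding whether $u\in C_{\mathcal A}(A)$ is W[1]-hard with parameter $|A|$ for $d=3$, and with parameter $d$ for $|A|=2$.*

*Proof.* Lying outside a box is a disjunction of $2\kappa$ strict inequalities. The union of the boxes is closed, so it covers the closed cube exactly when it covers the open one. Lemma 6.1 gives statement 1.

For statement 2, follow [10] and divide $[-1,1]$ into closed intervals $J_1,\dots,J_\nu$ of equal length, one for each vertex. Call the scalar variables $z_1,\dots,z_\kappa$. For all $a<b$ and all equal or non-adjacent vertices $v,w$, impose the clause "$z_a\notin J_v$ or $z_b\notin J_w$", which consists of four inequalities. A clique gives a solution by taking midpoints. A solution gives a clique by choosing, for each $a$, an interval that contains $z_a$. Lemma 6.1 now yields an instance with $M=O(\kappa^2\nu^2)$.

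This reduction is also polynomial in $\kappa$. Taking $(d,k)=(3,\kappa)$ or $(d,k)=(\kappa+2,1)$ proves the last claim. ∎

Thus, unless FPT = W[1], the exponent must grow with both $d$ and $k$. Our algorithm uses no fast matrix multiplication, and the best known clique algorithms of this combinatorial kind improve on $\nu^\kappa$ only by subpolynomial factors [16]. A combinatorial algorithm with $\alpha<\kappa/2$ would give a polynomial saving. We do not claim that $\kappa/2$ is optimal for unrestricted algorithms, and we do not rely on the Exponential Time Hypothesis, whose refutation has recently been reported (see [17]).

### 6.2. Option sets of arbitrary size

**Theorem 6.3.** *Fix $d\geq1$ and $r\ge1$. Consider the problem of deciding whether $u\in C_{\mathcal A}(A)$, where $A$ is arbitrary and $|V|\le r$ for all $(V,W)\in\mathcal A$. It is solvable in polynomial time if*
$$r=1,\qquad\text{or}\qquad d\le2,\qquad\text{or}\qquad(d,r)=(3,2),$$
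*and is NP-complete otherwise. If $d$ is part of the input, it is NP-complete already for $r=2$ and $|A|=2$.*

*Proof.* For a given $G\in\mathcal G_{\mathcal A}$, the condition in Theorem 2.1 can be checked by linear programming [1, Section 4]. So the problem is in NP. For $r=1$ there is only one $G$, which gives a polynomial algorithm. In the next two cases, sample points refer to the arrangement of the options in $\bigcup\mathcal H_{\mathcal A}$, the $b_i$ and the indicators of states.

*The case $d\le2$.* Here $\Delta$ is a point or an interval. In a witness, we can replace each $p_i$ by whichever of the leftmost and rightmost entries gives $b_i$ the smaller expectation. So it suffices to try all pairs of sample points in $\Delta$. If $A=\{u\}$, one sample point suffices.

*The case $(d,r)=(3,2)$.* Try each sample point $p_0\in\Delta$. Let $I=\{i:\mathrm E_{p_0}(b_i)>0\}$, and delete from every $H$ the options with $\mathrm E_{p_0}(h)\le0$. We seek points $p_i\in\Pi_i$, for $i\in I$, such that every $H$ has a remaining option that is positive at all of them.

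If these exist, selecting such options gives a $G\in\mathcal G_{\mathcal A}$ for which $P(G)$ contains $p_0$ and the $p_i$. Hence $u\in C_{\mathcal A}(A)$ by Lemma 3.1. Conversely, let $G$ be as in Theorem 2.1. Then $P(G)$ is a non-empty union of faces, so it contains a sample point $p_0$. By Lemma 3.1 and convexity, it also meets $\Pi_i$ for all $i\in I$, so the required points exist.

Discard $p_0$ if some $H$ has become empty, or if $\Pi_i=\emptyset$ for some $i\in I$. Otherwise, the condition for $H=\{h,h'\}$, where possibly $h=h'$, is equivalent to
$$\bigwedge_{i,j\in I}\big(\mathrm E_{p_i}(h)>0\ \vee\ \mathrm E_{p_j}(h')>0\big).\tag{3}$$
Each $\Pi_i$ is a segment, and we may take $p_i$ among its sample points, listed in order. Introduce a Boolean variable for each statement "$p_i$ is the $a$-th sample point or a later one". Require the first of these to be true, and each of the others to imply its predecessor. Every inequality in (3) is then a constant, a variable or a negated variable. This is an instance of 2-satisfiability of polynomial size.

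*Hardness.* We apply Lemma 6.1 three times.

For $d=3$ and $r\ge3$, take an instance of 3-satisfiability with $k$ variables. Represent the $i$-th variable and its negation by $x_i>0$ and $-x_i>0$.

For $d\ge4$ and $r\ge2$, we reduce from 3-colourability of a graph with $k$ vertices. Let $f_1,f_2$ be the first two coordinates on $\mathbb R^{d-2}$, and let $f_3=-f_1-f_2$. Any two of these functions are simultaneously positive somewhere in the open cube, but all three never are. For each edge $\{i,j\}$ and colour $c$, impose "$f_c(x_i)>0$ or $f_c(x_j)>0$". Given a solution, colouring each $i$ by some $c$ with $f_c(x_i)\le0$ yields a proper colouring. Given a proper colouring, choose each $x_i$ so that $f_c(x_i)>0$ for the two colours that $i$ does not have.

For unbounded $d$, take $k=1$, with one scalar coordinate $z_a$ for each variable of a formula with three literals per clause. Impose "$z_a>\frac12$ or $z_a<-\frac12$" for all $a$. Represent the literals by $\pm z_a$, and require the three literals of each clause to have a sum greater than $-\frac32$. This excludes three false literals. Conversely, a satisfying assignment gives a solution with $z_a=\pm\frac34$. ∎

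## 7. Conclusion and future work

Exponential growth cannot be avoided by generators that represent all the preference orders agreeing with an assessment. It does disappear once the number of states and the size of the new option set are fixed. The worst-case size of a smallest generator is then $\Theta(n^{(d-1)k-1})$, and a direct search for a witness is faster still. Apart from the cases in Theorem 6.3, these restrictions cannot be dropped unless P = NP.

Our bounds are asymptotic. The constants that come from cuttings are large, and we have not implemented Algorithm 1, so it remains to be seen at what size it overtakes the methods of [1]. It would also be interesting to know whether $M$ can be replaced by $N$ in Theorem 5.1, and what the optimal size of a $k$-generator is in terms of $N$ rather than $n$.
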